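# Loaded Dice for Secure Noise Sampling: Upper and Lower Bounds on the Cost of One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private collaborative learning needs noise that no coalition of participants knows. Franzese et al. generate such noise in secure multiparty computation (MPC) from a chain of fair dice. For a distribution on $n$ outcomes and statistical error $2^{-\lambda}$ they use $\lambda$ table lookups, and they ask whether better decompositions can lower the cost.

We lower it by letting each of the $N$ parties roll *loaded* dice in private. We count the AND gates and the bits exchanged with an ideal Boolean MPC, for one sample, with semi-honest security against $N-1$ parties. If $N\le\lambda$ and all nonzero probabilities are at least $2^{-b}$, our circuit uses three lookups and costs $O(\sqrt{nN\log n}+N\log\lambda+b)$. This is the optimal worst-case cost of a circuit, up to a constant factor, when $n$ is large, $3\le N\le\min(\sqrt n,\lambda^{1-\varepsilon})$, $N\log n\le\lambda$ and $\log n+1\le b\le\lambda$. In the same range, the best circuits on fair coins alone cost $\Theta(\sqrt{n\lambda}+\lambda)$, and the terms $N\log\lambda$ and $b$ are necessary even for interactive protocols. We also show that a discrete Gaussian of fixed width costs $\Theta(\lambda)$, because of its tails.

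## 1 Introduction

When several parties train a model with differential privacy (DP), someone has to draw the noise. In distributed DP each party draws a share locally [9]. Local sampling is cheap at any precision, but collusion forces the parties to add extra noise. Sampling inside MPC avoids the extra noise. The usual method feeds secret fair coins to a circuit, and it pays for every bit of precision.

Franzese et al. [6] give a generic sampler of the second kind. Their *dice ensemble* is a chain of $\lambda$ tables with $2n$ entries each, and every table at least halves the error. They observe that $\lambda$ dominates their running time, and they leave better decompositions to future work.

We show that local sampling can supply the precision without adding any noise. The digits of the target probabilities are spread over the faces of a loaded die. Each party rolls it privately and inputs only the digit on its own face. The party then knows something about the computation, but the circuit cancels this knowledge exactly, through a correction that applies when several parties roll the same face.

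**Theorem 1.** *Fix $\varepsilon>0$ and let $n$ be a sufficiently large power of two. Suppose that*
$$3\le N\le\min(\sqrt n,\lambda^{1-\varepsilon}),\qquad N\log n\le\lambda,\qquad \log n+1\le b\le\lambda .$$
*Consider the distributions on $n$ outcomes whose nonzero probabilities are at least $2^{-b}$. In the model of Section 3.1, the worst-case cost of an optimal circuit sampler with error $2^{-\lambda}$ is*
$$\Theta\big(\sqrt{nN\log n}+N\log\lambda+b\big).$$

Table 1: **Worst-case cost of one sample**, in the range of Theorem 1.

| Sampler | Cost |
|---|---|
| Dice ensemble with one-hot lookups [6] | $O(n\lambda)$ |
| Best circuit on fair coins | $\Theta(\sqrt{n\lambda}+\lambda)$ |
| Best circuit (this work) | $\Theta(\sqrt{nN\log n}+N\log\lambda+b)$ |

**Summary of Contributions.**

- *A generic sampler.* The upper bound holds for all $2\le N\le\lambda$. The sample is exactly independent of the view of any $N-1$ parties (Theorem 2).
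- *Limits of all protocols.* An event of probability $2^{-b}$ costs $\Omega(b)$ when $b\le\lambda/2$. A coin of bias $1/e$ costs $\Omega(N\log(2\lambda/N))$ when $N\le\lambda$. Both bounds allow unlimited interaction (Theorems 3 and 4).
- *Limits of circuits.* The term $\sqrt{nN\log n}$ is necessary even if only AND gates are counted. So is linear growth in $N$, up to $N=\lambda$ (Theorems 5 and 6).

## 2 Background

### 2.1 Noise Sampling in MPC

**Circuits on fair coins.** Dwork et al. [5] introduced distributed noise generation for DP. Later work optimizes circuits for the discrete Gaussian [15] or uses lookup tables [6, 10, 12]. Champion, shelat and Ullman [4] obtain a cost logarithmic in $\lambda$ per biased coin by amortizing over a batch. Our logarithmic dependence holds for a single sample.

**Multiplicative complexity.** Square-root lookups and the counting of circuits by their AND gates are standard [2]. Together with Walker's alias method [14], they give the middle row of Table 1. We include that row as a baseline and do not regard it as new.

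### 2.2 Secret Biased Coins

**Private sources.** Kopp and Wiltshire-Gordon [11] study coins computed from independent private finite sources, which is our circuit model. They show that against $N-1$ colluders, the biases that can be realized exactly are the rational ones. Our question is how cheaply a distribution can be approximated.

**Oblivious transfer.** Goyal, Narayanan and Prabhakaran [8] prove a $\Theta(\log(1/p))$ bound on the number of oblivious transfers for two-party $p$-noisy coin tossing with perfect security. Theorem 3 is a counterpart of their lower bound for statistical security. Our reduction to matrices (Lemma 4) is in the spirit of their zero-communication reductions.

## 3 Preliminaries & Notation

Logarithms are binary. Outcomes are $0,\dots,n-1$, written in binary, where $n\ge2$ is a power of two. Outcomes of probability zero are allowed.

### 3.1 Secure Multiparty Computation

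As in [6], we work with an ideal MPC black box. Ours stores bits, and all parties know which commands are issued.

- Drawing a secret fair bit, storing a constant and computing an XOR are free.
- Computing an AND, taking an input bit from a party and outputting a bit to a party each cost one.

The GMW protocol [7] realizes this box with $O(N^2)$ oblivious transfers per AND. Local computation, private randomness and messages between parties are unrestricted. Protocols terminate with probability one, and cost is measured in the worst case.

**Definition 1.** *A protocol* **samples $P$ with error $\delta$** *if it ends with a value $Z$ stored in the box such that the following holds for every $i$. If $\mathrm{View}_{-i}$ is the joint view of all parties except $i$, then $(\mathrm{View}_{-i},Z)$ is within statistical distance $\delta$ of $(\mathrm{View}_{-i},Z')$, where $Z'\sim P$ is independent of the view.*

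In a **circuit sampler**, the parties supply independently sampled inputs and the box evaluates a fixed circuit on those inputs and on fair bits. A **fair-coin circuit** is a circuit sampler without inputs. Merging several parties into one preserves both cost and error.

### 3.2 Table Lookups

Comparing or selecting between two $w$-bit words costs $O(w)$. The one-hot encoding of an index with $R$ values costs $O(R)$.

**Fact 1.** *Let $R$ be a power of two.*

1. *A lookup in a public table of $R$ words of $w$ bits costs $O(\min(R,\sqrt{Rw}))$.*
2. *If $2^w\ge R$, a distribution on $R$ outcomes with probabilities in $2^{-w}\mathbb Z$ can be sampled exactly from fair bits, with one lookup and total cost $O(\sqrt{Rw}+w)$.*

*Proof:* Compute the one-hot encoding of $j$ bits of the index. Each of the $R/2^j$ candidate words is linear in this encoding. Selecting among them gives total cost $O(2^j+(R/2^j-1)w)$, and optimizing $j$ proves the first claim.

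The alias method [14] writes the distribution as $R$ equally likely rows, each divided between two outcomes at an integer threshold. One lookup, one comparison and one selection then produce the sample. □

Rounding the probabilities to $\lambda+\log n$ bits therefore gives a fair-coin circuit of cost $O(\sqrt{n\lambda}+\lambda)$ whenever $\lambda\ge\log n$.

## 4 Method

**Section Outline.** Section 4.1 gives an integer-valued function of the parties' rolls whose conditional mean is the same for every coalition. Section 4.2 turns it into a coin with a small and very precise bias. Section 4.3 uses two such coins to sample any distribution.

### 4.1 Cancelling What the Parties Know

Consider a die that shows face $z$ with probability $1/m_z$, where $m_z$ is an integer, and shows $\perp$ with the remaining probability. Party $i$ rolls it independently and obtains $z_i$. Let $r_i$ be the number of parties $h<i$ with $z_h=z_i$.

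**Lemma 1.** *Fix a number $a_z$ for each face and let*
$$\Phi=\sum_{i:\,z_i\ne\perp}a_{z_i}(1-m_{z_i})^{r_i}.$$
*Conditioned on any values of any $N-1$ rolls, the mean of $\Phi$ is $\sum_z a_z/m_z$.*

*Proof:* Fix a face $z$ and write $m=m_z$. If $c$ parties roll $z$, they contribute $a_zC_c$ in total, where
$$C_c=\sum_{r<c}(1-m)^r=\frac{1-(1-m)^c}{m}.$$
Suppose that $c$ of the fixed rolls equal $z$. The remaining roll equals $z$ with probability $1/m$. The mean coefficient of $a_z$ is therefore
$$C_c+\frac{C_{c+1}-C_c}{m}=\frac{1-(1-m)^c}{m}+\frac{(1-m)^c}{m}=\frac1m .$$
Summing over faces proves the lemma. □

The value of $\Phi$ involves at most $N$ faces, while its mean depends on all of them.

### 4.2 Coins with Precise Biases

Fix an integer $\mu\ge1$. Let $q_0=1$, let $q_1,\dots,q_\mu$ be the first $\mu$ primes, and let $Q_\mu\ge2^\mu$ be their product. Let $T$, $K$ and $\bar N$ be the least powers of two that are at least $n(\mu+1)$, $Tq_\mu$ and $N$, respectively. Define $L(\mu)$ by
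$$2^{L(\mu)}=2\bar NK^NT .$$
Since $q_\mu$ is polynomially bounded in $\mu$, we have $L(\mu)=\Theta(N\log(n\mu))$. Also $2^{L(\mu)}\ge12(\mu+1)$.

In the next two lemmas, $V\in\{0,\dots,n-1\}$ is an index stored in the box, independent of the rolls.

**Lemma 2.** *Let $y_0,\dots,y_{n-1}\in[\mu,\mu+1]$ be multiples of $1/Q_\mu$. There is a circuit of cost $O(L(\mu))$ whose output bit, conditioned on $V=v$ and on any $N-1$ rolls, equals $1$ with probability exactly $\frac12+2^{-L(\mu)}y_v$.*

*Proof:* By the Chinese remainder theorem we can write
$$y_v=\sum_{j=0}^{\mu}\frac{a_{v,j}}{q_j}$$
with integers $a_{v,j}$ such that $0\le a_{v,j}<q_j$ for $j\ge1$. The terms with $j\ge1$ sum to less than $\mu$, so $0\le a_{v,0}\le\mu+1$. Thus all digits lie in $[0,K]$.

The die has a face $z=(v,j)$ for every digit, with $m_z=Tq_j$. Its face probabilities sum to at most $n(\mu+1)/T\le1$. We use Algorithm 1.

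> **Algorithm 1** Loaded Coin
>
> **Input:** The stored index $V$. Each party $i$ rolls $z_i$ and inputs $(z_i,a_{z_i},m_{z_i})$, or a fixed encoding of $\perp$.
>
> **Output:** A stored bit.
>
> 1. Draw $I$ uniformly from $\{1,\dots,\bar N\}$. Call the run *active* if $I\le N$ and $z_I=(V,j)$ for some $j$.
> 2. In an active run, let $z=z_I$ and set $t_I=a_z$. Set $t_h=m_z-1$ for every $h<I$ with $z_h=z$. Set $t_h=1$ for all other $h\le N$.
> 3. Draw $U_1,\dots,U_N$ uniformly from $\{0,\dots,K-1\}$.
> 4. If the run is active and $U_h<t_h$ for all $h$, return $1$ when $r_I$ is even and $0$ when $r_I$ is odd. Otherwise return a fair bit.

In an active run, all comparisons succeed with probability $a_z(m_z-1)^{r_I}/K^N$. Given all rolls and $V=v$, the output is therefore $1$ with probability
$$\frac12+\frac{\Phi_v}{2\bar NK^N},$$
where $\Phi_v$ is the function of Lemma 1 with the digits of all faces $(v',j)$, $v'\ne v$, replaced by zero. By that lemma, $\Phi_v$ has conditional mean $y_v/T$. This gives the claimed probability.

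The circuit computes the one-hot encoding of $I$, from which the indicators of $h<I$ are obtained by XORs. It then performs $O(N)$ comparisons and selections on words of $O(\log K)$ bits. The parity of $r_I$ is the XOR of the matches found in step 2. Including the inputs, the cost is $O(N\log K)$. □

We now apply Lemma 2 at two scales, so that only a short prefix of each bias has to be stored in a table.

**Lemma 3.** *Let $2\le N\le\lambda$ and $\theta_0,\dots,\theta_{n-1}\in[\frac13,\frac23]$. There are numbers $\tilde\theta_v$ with $|\tilde\theta_v-\theta_v|\le2^{-\lambda}$ and a circuit whose output bit, conditioned on $V=v$ and on the rolls of any $N-1$ parties, equals $1$ with probability $\tilde\theta_v$. It uses one lookup and costs $O(\sqrt{nN\log n}+N\log\lambda)$.*

*Proof:* Let $L=L(\lambda)$ and $L'=L(L)$. Put
$$x_v=2^{L'}\big(4\theta_v-1-\lambda2^{-L}\big),$$
and let $\tilde x_v$ be $x_v$ rounded down to a multiple of $1/Q_L$. Define
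$$B_v=\lfloor\tilde x_v\rfloor-L,\qquad y'_v=\tilde x_v-B_v,\qquad y_v=\lambda+2^{L-L'}(x_v-\tilde x_v).$$
Since $\lambda2^{-L}\le\frac1{12}$, we have $3(L+1)\le2^{L'}/4\le x_v\le2^{L'+1}$. Hence $0\le B_v\le2^{L'+1}$. Clearly $y'_v\in[L,L+1]$. Also $y_v\in[\lambda,\lambda+1]$, because $x_v-\tilde x_v<2^{-L}$. Let $\tilde y_v$ be $y_v$ rounded down to a multiple of $1/Q_\lambda$.

The circuit secretly selects one of three coins:

- with probability $\frac12$, a coin of bias $B_V/2^{L'+1}$, made by a lookup and a comparison;
- with probability $\frac14$, the coin of Lemma 2 for $\mu=L$ and the values $y'_v$;
- with probability $\frac14$, the coin of Lemma 2 for $\mu=\lambda$ and the values $\tilde y_v$, using independent rolls.

The conditional probability of a $1$ is
$$\tilde\theta_v=\tfrac14\big(1+2^{-L'}\tilde x_v+2^{-L}\tilde y_v\big)=\theta_v-2^{-L-2}(y_v-\tilde y_v),$$
which is within $2^{-\lambda}$ of $\theta_v$.

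The cost is $O(\sqrt{nL'}+L'+L)$. Here $L=\Theta(N\log(n\lambda))$ and $L'=O(N\log(nL))=O(L)$, since $N\le\lambda$. If $L\le n$, then $L'=O(N\log n)$. If $L>n$, then $\sqrt{nL'}=O(L)$. In both cases the cost is
$$O\big(\sqrt{nN\log n}+N\log n+N\log\lambda\big).$$
If $N\log n\le n$, the first term absorbs the second. Otherwise $n/\log n<\lambda$, and the third term absorbs it. □

### 4.3 Sampling Arbitrary Distributions

**Theorem 2.** *Let $2\le N\le\lambda$, and let $P$ be a distribution on $n$ outcomes whose nonzero probabilities are at least $2^{-b}$. Then $P$ has a circuit sampler with error $2^{-\lambda}$, three lookups and cost*
$$O\big(\sqrt{nN\log n}+N\log\lambda+\min(b,\lambda)\big).$$
*Its output is independent of the view of any $N-1$ parties.*

*Proof:* Let $v^*$ be a most likely outcome, so that $P(v^*)\ge1/n$. For $v\ne v^*$, put
$$c_v=\max\big(0,\lceil4n^2P(v)\rceil-2\big),\qquad \rho_v=n^2P(v)-c_v/4 .$$
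Then $\rho_v\le\frac12$, and either $\rho_v=0$ or $\rho_v\ge\min(\frac14,2^{-b})$.

Call $v$ *live* if $v\ne v^*$ and $\rho_v\ge2^{-\lambda}$. For live $v$, write $\rho_v=2^{-d_v}\theta_v$ with $\theta_v\in[\frac13,\frac23]$ and an integer $0\le d_v\le b'$, where $b'=\lceil\min(b,\lambda)\rceil+2$. For the other outcomes, set $d_v=0$ and $\theta_v=\frac12$.

> **Algorithm 2** Generic Sampler
>
> 1. Roll a secret fair die with $4n^2$ faces. It has $c_v$ faces labeled $v$ for each $v\ne v^*$, and $4n$ faces labeled $\perp$. The other faces are labeled $v^*$.
> 2. If the label is not $\perp$, return it.
> 3. Otherwise draw $V$ uniformly. Return $V$ if $V$ is live, $d_V$ fair bits are all zero, and the coin of Lemma 3 equals $1$. In all other cases return $v^*$.

All branches are evaluated inside the box. The die exists because $\sum_vc_v\le4n^2(1-P(v^*))\le4n^2-4n$.

Condition on the rolls of any $N-1$ parties. An outcome $v\ne v^*$ has probability $c_v/(4n^2)+\tilde\rho_v/n^2$, where $\tilde\rho_v=2^{-d_v}\tilde\theta_v$ if $v$ is live and $\tilde\rho_v=0$ otherwise. This probability does not depend on the rolls, and it is within $2^{-\lambda}/n^2$ of $P(v)$. Independence and the error bound follow.

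By Fact 1, step 1 costs $O(\sqrt{n\log n})$. Looking up $d_V$ and the live flag costs $O(\min(n,\sqrt{n\log b'}))=O(\sqrt{n\log n}+b')$. Testing $d_V$ fair bits costs $O(b')$ using a one-hot encoding. Lemma 3 accounts for the rest. □

**Relationship to Differential Privacy.** The training algorithm of [6] adds noise modulo a power of two, say $n$. Let $P$ be the noise distribution, and let $P'$ mix $P$ with the uniform distribution at weight $\kappa>0$. Using $P'$ amounts to running the original mechanism and then replacing each output coordinate by a uniform value with probability $\kappa$. This is post-processing, so the privacy guarantee is preserved.

For $P'$ we may take $b=\log(n/\kappa)$. At the price of losing a $\kappa$ fraction of the coordinates on average, a sample with error $2^{-\lambda}$ thus costs $O(\sqrt{nN\log n}+N\log\lambda+\log(1/\kappa))$ for $N\le\lambda$.

## 5 Lower Bounds

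Sections 5.1 and 5.2 apply to all protocols. Sections 5.3 and 5.4 apply to circuit samplers and count only AND gates. Throughout, the error is $\delta=2^{-\lambda}$.

### 5.1 Dependence on the Smallest Probability

**Lemma 4.** *Suppose that a protocol of cost at most $k\ge1$ samples a coin of bias $p$. Let $D=2^{2k+1}$ and $\eta=2N\delta$. There are matrices $0\le M\le W\le1$ with entries in $D^{-1}\mathbb Z$, at most $2^{k/N}$ rows and at most $2^k$ columns, and there are probability vectors $\alpha,\beta$, with the following properties.*

1. *Some cell satisfies $\alpha_{x^*}\beta_{y^*}W(x^*,y^*)\ge1/D$.*
2. *For $G=M-pW$, both $\sum_x\alpha_x|(G\beta)_x|$ and $\sum_y\beta_y|(\alpha^{\top}G)_y|$ are at most $\eta$.*

The proof is in Appendix A.1.

**Theorem 3.** *If a protocol of cost at most $k\ge1$ samples a coin of bias $p=2^{-b}$, then $4k+5\ge\min(b,\lambda-b)$.*

*Proof:* Merge the parties into two and apply Lemma 4, with $\eta=4\delta$. If $p>D^{-2}/2$, then $b<4k+3$ and we are done. Assume that $p\le D^{-2}/2$, and put
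$$u=\beta_{y^*}\sum_x\alpha_xM(x,y^*).$$
Property 1 and the bound on column $y^*$ give $u\ge p/D-\eta$.

For every row with $M(x,y^*)>0$, we have $\beta_{y^*}M(x,y^*)\ge D^{-2}\ge2p$. Therefore
$$(G\beta)_x\ge\beta_{y^*}M(x,y^*)-p\ge\tfrac12\beta_{y^*}M(x,y^*).$$
The bound on rows now gives $u\le2\eta$. Hence $p\le3D\eta\le2^{2k+5-\lambda}$. □

**Corollary 1.** *For fixed $\sigma>0$, sampling the discrete Gaussian $\mathcal N_{\mathbb Z}(0,\sigma^2)$ in two's complement costs $\Theta(\lambda)$, for any number of parties.*

*Proof:* Let $t=\lceil\sigma\sqrt{\lambda\ln2}\rceil$, and let $2^j$ be the least power of two above $2t$. Under the Gaussian, the probability that $Z\equiv t\pmod{2^j}$ lies between $\Pr[Z=t]$ and $\Pr[|Z|\ge t]$. It is therefore $2^{-\lambda/2+O(\sqrt\lambda)}$. Testing this event costs $O(\log\lambda)$, so Theorem 3 gives a cost of at least $\lambda/8-O(\sqrt\lambda)$.

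For the upper bound, truncate to $O(\sqrt\lambda)$ outcomes and use the fair-coin circuit of Section 3.2. □

### 5.2 Dependence on the Precision

We use the coin of bias $1/e$, a building block of the discrete Gaussian sampler of [3]. The *length* of a polynomial is the sum of the absolute values of its coefficients.

**Fact 2** (Nesterenko and Waldschmidt [13, Theorem 4])**.** *If $f\in\mathbb Z[x]$ is nonzero, of degree at most $m$ and of length at most $H$, where $H\ge3$, then*
$$|f(e)|\ge\exp\big(-1.3\cdot10^5\,m^2(\ln H+m)\big).$$

**Theorem 4.** *For large $\lambda$, every protocol that samples a coin of bias $p=1/e$ costs $\Omega(N\log(2\lambda/N))$ if $2\le N\le\lambda$, and $\Omega(\lambda)$ if $N\ge\lambda$.*

*Proof:* By merging parties we may assume that $N\le\lambda$. Let $k\ge1$ bound the cost. We show that
$$\lambda=O\big(k\,8^{k/N}\big).\tag{1}$$
For $u=k/N$ this says $u8^u=\Omega(\lambda/N)$, which implies $u=\Omega(\log(2\lambda/N))$.

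Apply Lemma 4. If $\sqrt\eta>1/D$, then $\lambda-\log(2\lambda)<4k+2$ and (1) holds. So assume that $\sqrt\eta\le1/D$.

*Shrinking the matrices.* Delete the rows with $\alpha_x<\sqrt\eta$ and the columns with $\beta_y<\sqrt\eta$. The cell $(x^*,y^*)$ survives. Before the deletion, each surviving entry of $G\beta$ and $\alpha^\top G$ had absolute value at most $\sqrt\eta$. Afterwards it has absolute value at most $(1+2^k)\sqrt\eta\le D\sqrt\eta$.

Let $R\le2^{k/N}$ be the number of remaining rows. By Carathéodory's theorem for cones, the vector $\sum_{y\ne y^*}\beta_y\,(G(\cdot,y),1)\in\mathbb R^{R+1}$ is a nonnegative combination of at most $R+1$ of the vectors $(G(\cdot,y),1)$. We may therefore keep at most $R+2$ columns without changing $G\beta$, $\sum_y\beta_y$ or $\beta_{y^*}$.

*A linear program.* For real $q$, let $v(q)$ be the minimum of $t$ over nonnegative $(\alpha,\beta,t)$ subject to these constraints:

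- $\sum_x\alpha_x\le1$ and $\sum_y\beta_y\le1$;
- $D\alpha_{x^*}\ge1$ and $D\beta_{y^*}\ge1$;
- all entries of $D(M-qW)\beta$ and $D\alpha^\top(M-qW)$ lie in $[-t,t]$.

We have shown that $v(p)\le D^2\sqrt\eta$.

The function $v$ has at most one zero. Indeed, if $(\alpha,\beta,0)$ is feasible for $q$ and $(\alpha',\beta',0)$ is feasible for $q'$, then
$$\alpha^\top(M-qW)\beta'=0=\alpha^\top(M-q'W)\beta'.$$
Since $\alpha^\top W\beta'>0$, this forces $q=q'$.

*Using transcendence.* The program has $m\le2R+3$ variables. Its coefficients are integer polynomials in $q$ of degree at most one and length at most $2D$. Take an optimal vertex for $q=p$. By Cramer's rule, its coordinates are values at $p$ of ratios of integer polynomials of degree at most $m$ and length at most $H=(2mD)^m$. Let $f$ be the numerator for the coordinate $t$.

Under these formulas, the slack of each constraint is a rational function of $q$ with rational coefficients. Since $p$ is transcendental, each slack either vanishes identically or is positive at $p$. The formulas therefore give feasible points for all $q$ near $p$. If $f$ were the zero polynomial, $v$ would vanish on an interval. So $f\ne0$, and $v(p)\ge|f(1/e)|/H$.

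Apply Fact 2 to $x^mf(1/x)$. Since $\ln H=O(mk)$, we obtain $v(p)\ge2^{-O(m^3k)}$. Comparing this with $v(p)\le D^2\sqrt\eta$ proves (1). □

### 5.3 Dependence on the Number of Outcomes

**Lemma 5.** *Suppose that a circuit sampler for $P$ has at most $k$ AND gates, and let $s=2k+\log n$. Its output can be written as $Z=F(X_1+\dots+X_N)$, where the $X_i\in\mathbb F_2^s$ are independent and $F$ belongs to a fixed family of at most $2^{ks}$ maps. For every $i$,*
$$\mathbb E\,\big\|\mathrm{Law}(Z\mid X_{-i})-P\big\|_1\le2\delta.\tag{2}$$
*For a fair-coin circuit, $\sum_iX_i$ is uniform on an affine subspace.*

*Proof:* Pad the circuit to $k$ AND gates. Replace each fair bit by the XOR of one fresh fair bit from every party. This gives a coalition only bits that are independent of the original execution.

Each of the $2k$ AND operands and $\log n$ output bits is now the XOR of one contribution from each party and some earlier AND results. Let $X_i$ list the contributions of party $i$, with constants assigned to party 1. The choice of AND results takes at most $ks$ bits and determines $F$.

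Inequality (2) follows from Definition 1. Without inputs, $\sum_iX_i$ is an affine function of fair bits. □

**Theorem 5.** *Let $n$ be large. In each case below, the bound holds for some distribution whose probabilities all lie in $[\frac1{2n},\frac3{2n}]$.*

1. *If $3\le N\le\sqrt n$ and $\lambda\ge N\log n$, circuit samplers need $\Omega(\sqrt{nN\log n})$ AND gates.*
2. *If $\lambda\ge\log n+8$, fair-coin circuits need $\Omega(\sqrt{n\lambda})$ AND gates.*

*Proof:* For $y\in[-\frac12,\frac12]^{n/2}$, let $P_y(2j)=(1+y_j)/n$ and $P_y(2j+1)=(1-y_j)/n$. Suppose that every $P_y$ is within Euclidean distance $2\gamma$ of one of $\Lambda$ vectors. Then $\Lambda$ balls of radius $2n\gamma$ cover a unit cube in $\mathbb R^{n/2}$. A ball of radius $r$ in $\mathbb R^m$ has volume at most $(5r/\sqrt m)^m$, so
$$\log\Lambda\ge\frac n2\log\frac1{15\gamma\sqrt n}.\tag{3}$$

For the first claim, suppose that $k$ AND gates suffice for every $P=P_y$. Let $t=\lceil\sqrt{n/N}\rceil$, and draw $t$ independent copies of each $X_i$ in Lemma 5. Choosing one copy per party gives outputs $Z_\omega$ for $\omega\in[t]^N$. Let $\hat P$ be their empirical distribution. Writing $\mathbf 1_z$ for the point mass at $z$, we have
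$$\mathbb E\|\hat P-P\|_2^2=t^{-2N}\sum_{\omega,\omega'}\mathbb E\,\langle\mathbf 1_{Z_\omega}-P,\ \mathbf 1_{Z_{\omega'}}-P\rangle .$$
Each diagonal term is at most $2$. If $\omega_i\ne\omega'_i$, average first over copy $\omega_i$ of $X_i$. The second factor stays fixed and has entries in $[-1,1]$, so (2) bounds the term by $2\delta$. Since $\delta\le t^{-N}$, some choice of copies gives $\|\hat P-P\|_2\le2t^{-N/2}$.

The map $F$ and the $Nt$ copies determine $\hat P$. By (3),
$$(k+Nt)s\ge\frac n2\log\frac{t^{N/2}}{15\sqrt n}=\Omega(nN\log n).$$
For the last step, $t^{N/2}/\sqrt n$ is $\Omega(n^{1/4})$ when $3\le N\le8$, and at least $n^{N/16}$ when $N>8$. As $k\le s$ and $Nt\le2\sqrt{nN}$, we get $s=\Omega(\sqrt{nN\log n})$. The same bound follows for $k$.

For the second claim, $F$ and an affine subspace determine the output distribution, so there are $2^{O(s^2)}$ possibilities. Inequality (3) with $\gamma=2^{-\lambda}$ gives $s^2=\Omega(n\lambda)$. □

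### 5.4 Dependence on the Number of Parties

Theorem 4 charges for inputs. The next result shows that the cost of a circuit grows linearly in $N$ even when inputs are free.

**Theorem 6.** *A circuit sampler for a coin of bias $1/3$ has at least $\min(N,\lambda)/8-2$ AND gates.*

*Proof:* Merge parties so that $N\le\lambda$. Apply Lemma 5 with $s=2k+1$, and let $g=F-\frac13$. Draw independent copies $X'_i$ of the $X_i$. For $\omega\subseteq[N]$, put
$$h(\omega)=g\Big(\sum_{i\in\omega}X'_i+\sum_{i\notin\omega}X_i\Big).$$
The function $h$ factors through an affine map to $\mathbb F_2^s$, so at most $2^s$ of its Fourier coefficients are nonzero. At least $2^{N-1}$ subsets of $[N]$ have size at most $N/2$. Hence a fixed such set $J$ satisfies $\Pr[\hat h(J)\ne0]\le2^{s+1-N}$.

For $U\subseteq J$, let $h_U$ be the average of $h(\omega)$ over all $\omega$ with $\omega\cap J=U$. Then
$$h_\emptyset=2^{|J|}\hat h(J)-\sum_{\emptyset\ne U\subseteq J}(-1)^{|U|}h_U .$$
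Average this identity over $(X'_i)_{i\in J}$. The left side does not change. For $U\ne\emptyset$, every term of $h_U$ is averaged over one party's variable, so by (2) the result has expected absolute value at most $\delta$. Thus
$$\mathbb E|h_\emptyset|\le2^{N/2}\big(2^{s+1-N}+\delta\big)\le2^{s+2-N/2}.$$

On the other hand, $h_\emptyset+\frac13$ is the average of $F$ over an affine subspace of $\mathbb F_2^s$. It is a multiple of $2^{-s}$, so $|h_\emptyset|\ge2^{-s}/3$. Combining the two bounds gives $4k+6\ge N/2$. □

A fair-coin circuit works for any number of parties, so for this coin it needs $\Omega(\lambda)$ AND gates. With Theorem 5, this completes the middle row of Table 1.

*Proof of Theorem 1:* Theorem 2 is the upper bound. The class of distributions contains those of Theorem 5, the coin of bias $1/e$, and the coin of bias $2^{-\min(b,\lambda/2)}$. By Theorems 5, 4 and 3, these cost $\Omega(\sqrt{nN\log n})$, $\Omega(\varepsilon N\log\lambda)$ and $\Omega(b)$, respectively. The largest of the three is at least a third of their sum. □

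## 6 Conclusions

With fair coins, precise probabilities and rare outcomes both cost a number of gates linear in $\lambda$. Private loaded dice separate the two. Precision costs $\Theta(N\log\lambda)$ for $N\le\lambda^{1-\varepsilon}$, and returns to $\Theta(\lambda)$ once $N\ge\lambda$. Rare outcomes remain expensive in every protocol. In our model, the linear dependence on $\lambda$ in [6] can therefore be removed for distributions without tiny probabilities and moderately many parties, but not for a single discrete Gaussian sample.

**Limitations and Future Work.**

- *Concrete efficiency.* The gains are asymptotic, and we have not implemented the sampler. We do not expect a speedup at $\lambda=64$ with the table sizes of [6].
- *Scope.* The lower bounds concern the worst-case cost of one sample in the black-box model. They do not bound amortized cost or the communication of homomorphic encryption. The construction relies on the parties entering their digits honestly.
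- *Remaining gaps.* We prove the term $\sqrt{nN\log n}$ only for circuits with $N\ge3$. Interaction might reduce it, as it reduces the number of oblivious transfers for two-party lookups [1]. If inputs are free, we do not know whether a coin still requires $\Omega(N\log\lambda)$ AND gates.

## References

[1] A. Beimel, Y. Ishai, R. Kumaresan, and E. Kushilevitz. On the cryptographic complexity of the worst functions. In *TCC*, 2014.

[2] J. Boyar, R. Peralta, and D. Pochuev. On the multiplicative complexity of Boolean functions over the basis $(\wedge,\oplus,1)$. *Theoretical Computer Science*, 2000.

[3] C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020.

[4] J. Champion, a. shelat, and J. Ullman. Securely sampling biased coins with applications to differential privacy. In *ACM CCS*, 2019.

[5] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

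[6] O. Franzese, C. Fang, R. Garg, S. Jha, N. Papernot, X. Wang, and A. Dziedzic. Secure noise sampling for differentially private collaborative learning. Cryptology ePrint Archive, Paper 2025/1025, 2025.

[7] O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. In *STOC*, 1987.

[8] S. Goyal, V. Narayanan, and M. Prabhakaran. Oblivious-transfer complexity of noisy coin-toss via secure zero communication reductions. In *TCC*, 2022.

[9] P. Kairouz, Z. Liu, and T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. In *ICML*, 2021.

[10] M. Kii, A. Ichikawa, and T. Miura. Lightweight two-party secure sampling protocol for differential privacy. *PoPETs*, 2025.

[11] G. S. Kopp and J. D. Wiltshire-Gordon. Robust coin flipping. arXiv:1009.4188, 2010.

[12] F. Meisingseth, C. Rechberger, and F. Schmid. Accelerating multiparty noise generation using lookups. Cryptology ePrint Archive, 2025.

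[13] Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski* 2, 1996. arXiv:math/0002047.

[14] A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 1977.

[15] C. Wei, R. Yu, Y. Fan, W. Chen, and T. Wang. Securely sampling discrete Gaussian noise for multi-party differential privacy. In *ACM CCS*, 2023.

## A Supplementary Methods

### A.1 Proof of Lemma 4

Let the transcript $\tau$ consist of all messages and all commands, omitting the values of the bits that enter or leave the box. Every coalition of $N-1$ parties knows $\tau$, because each message has two endpoints. Sums over $\tau$ below range over complete transcripts of positive probability.

Let $x_j$ list the bits that party $j$ sends to or receives from the box. The transcript fixes the lengths of these strings, and their total length is at most $k$.

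*Factorization.* The coins of the parties and of the box are independent, so
$$\Pr[\tau,x_1,\dots,x_N,Z=z]=w_z(x_1,\dots,x_N)\prod_ja_j(x_j).$$
Here $a_j(x_j)$ is the probability that party $j$ acts as $(\tau,x_j)$ prescribes when it receives what $(\tau,x_j)$ prescribes. Its behavior on impossible histories is fixed arbitrarily. Similarly, $w_z$ is the probability that the box, on the prescribed commands and inputs, gives the prescribed outputs and ends with $Z=z$.

The box's fair bits matter only through at most $2k+1$ linear forms: one for each AND operand, one for each output, and one for $Z$. Hence $w_z$ takes values in $D^{-1}\mathbb Z$.

*Choosing a transcript.* Let $m_\tau=\sum_{x_1,\dots,x_N}\prod_ja_j(x_j)$. Run the parties against a fake box that answers every output command with a fresh fair bit. In that experiment, $(\tau,x_1,\dots,x_N)$ has probability at least $2^{-k}\prod_ja_j(x_j)$. Therefore $\sum_\tau m_\tau\le2^k$.

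Next, let
$$E_\tau=\sum_j\sum_{x_{-j}}\big|\Pr[\tau,x_{-j},Z=1]-p\Pr[\tau,x_{-j}]\big| .$$
Definition 1 gives $\sum_\tau E_\tau\le N\delta=\eta/2$. Since $\sum_\tau\Pr[\tau]=1$, some transcript satisfies
$$\frac{m_\tau}{2^{k+1}}+\frac{E_\tau}{\eta}\le\Pr[\tau].\tag{4}$$

*The matrices.* Fix this transcript, and let $i$ be a party whose string has length at most $k/N$. Index rows by $x_i$ and columns by $x_{-i}$. Set $M=w_1$ and $W=w_0+w_1$. Let $\alpha$ and $\beta$ be the probability vectors proportional to $a_i$ and $\prod_{j\ne i}a_j$. Then
$$\Pr[\tau]=m_\tau\,\alpha^\top W\beta\le m_\tau .$$
By (4), $\alpha^\top W\beta\ge2^{-k-1}$. There are at most $2^k$ cells, which proves property 1.

The term $j=i$ of $E_\tau$ equals $m_\tau\sum_y\beta_y|(\alpha^\top G)_y|$. By the triangle inequality, any term $j\ne i$ is at least $m_\tau\sum_x\alpha_x|(G\beta)_x|$. Finally, (4) gives $E_\tau\le\eta\Pr[\tau]\le\eta m_\tau$. This proves property 2. □
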